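# The Limits of Peak-Hour Guidance: Episode Complexity of Tuning Black-Box Convex Planners

Claude

*Autonomous unpublished manuscript*

## Abstract

The agent that won the 2021 CityLearn Challenge tunes a convex storage planner online, guided by a rule that raises the virtual prices of each day's two peak hours. We ask how many episodes such feedback requires. We consider black-box planners over $T$ hours with a $1/\kappa$-strongly convex objective, a repeated deterministic day, and some price vector that flattens the load. With the cubic reward alone, bringing the peak below $3/2$ times its optimum takes $\kappa^{\Omega(T)}$ episodes. The peak-hour rule takes $O(\kappa T)$.

Our main result is that a polynomial dependence on $\kappa$ is unavoidable. For large $\kappa$ and $T\ge\ln^2\kappa$, every randomized algorithm that observes only the peak hours and their exact loads needs $\kappa^{1/24}$ episodes. If it also observes the cubic reward with uniform noise of fixed width, it needs $2^{\Omega(\min\{T,\sqrt{\ln\kappa}\})}$. In contrast, $\tilde O(T^2\ln^3\kappa)$ episodes suffice when each reveals one hour drawn in proportion to its load. The construction also rules out cutting-plane rates for smooth convex minimization from the exact Gauss–Southwell oracle alone. The lower bounds are worst-case over planners and do not concern the particular linear program used in the competition.

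## 1 Introduction

Distributed storage can relieve the demand peaks that strain urban grids, and convex optimization is the usual way to schedule it. A planner's objective rarely matches the operator's true cost, so its parameters have to be tuned. On a live system each trial takes a day, which makes the number of episodes the main expense.

Khattar and Jin (2023) won the 2021 CityLearn Challenge by tuning hourly virtual prices with evolutionary search (ES). Their main algorithmic addition is a guidance signal computed from each day's trajectory. In the competition, this signal raises the prices of the two hours with the highest load. Their convergence analysis is asymptotic and does not distinguish a helpful signal from no signal. It leaves open how much the guidance helps, and whether a better search method could extract more from it.

In this paper, we study both questions through oracle complexity. Our main lower bound has two features:

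1. The search method is arbitrary. It may be randomized and use unlimited memory and computation.
2. The peak information is exact. It comes from one fixed convex planner, and no adversary perturbs the loads or chooses which hours to report.

Our contributions are:

- A proof that peak-hour guidance is exponentially faster, in the worst case, than every method that sees only the cubic reward (Theorem 1).
- A lower bound showing that peak reports cannot give a number of episodes polynomial in $T$ and $\ln\kappa$, even together with a noisy cubic reward (Theorem 2).
- A guidance signal that names only one hour per day and does give such a bound (Theorem 3).

### 1.1 Related work

With full gradients, convex minimization in dimension $d$ takes $O(d\log(1/\epsilon))$ queries (Nemirovski and Yudin 1983). The closest line of work weakens this oracle. If the algorithm chooses which bit of first-order information to see, the complexity remains polynomial in $d$ and $\log(1/\epsilon)$ (Basu et al. 2023), and quadratic lower bounds are known (Basu, Kerger, and Molinaro 2025). For exact function values, the deterministic complexity is also nearly quadratic in $d$ (Kerger 2026). A peak report differs because the function decides which derivatives are shown. We know of no earlier superpolynomial lower bound for this oracle.

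Barrier terms that hide part of a convex function appear in Marsden et al. (2022) and in Rajaraman and Han (2026). Blanchard (2024) nests barriers to prove bounds polynomial in $1/\epsilon$ for feasibility problems with limited memory. We borrow this nested organization. In that setting the algorithm repeats work because it forgets. Our algorithm forgets nothing, so the function itself must keep posing new subproblems while remaining convex.

The construction uses four known devices: shifted families of cubes (Ostrand 1965), a smoothed maximum (Nesterov 2005), the graded scaling that relates convex gradients to triangular maps (Carlier, Galichon, and Santambrogio 2010), and an encoding argument (Gennaro and Trevisan 2000).

The upper bounds adapt standard methods. The peak-hour rule is analyzed like greedy coordinate descent (Nutini et al. 2015) or quantized price updates (Magnússon et al. 2018). Algorithm 1 is a form of recursive regularization (Allen-Zhu 2018; Davis and Drusvyatskiy 2018).

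## 2 Preliminaries

### 2.1 Problem setup

An episode is a deterministic day of $T\ge3$ hours. Given virtual prices $\theta\in\mathbb R^T$, a planner $(E,\Phi)$ produces the load profile
$$e(\theta)=\arg\min_{e\in E}\ \Phi(e)+\theta\cdot e .$$
Throughout, $\|\cdot\|$ is the Euclidean norm and $\kappa\ge2$.

**Assumption 1.** *(a) The set $E\subset\{e\in[0,2]^T:\sum_te_t=T\}$ is compact and convex. (b) The function $\Phi$ is continuous and $1/\kappa$-strongly convex on $E$. (c) There is $\theta^*\in[0,5]^T$ with $e(\theta^*)=\mathbf 1$.*

Let $\mathcal P(T,\kappa)$ be the class of such planners. Condition (a) says that storage moves energy between hours without changing the total. Condition (b) quantifies the strict convexity assumed by Khattar and Jin, and a slightly regularized linear program has large $\kappa$. Condition (c) says that some prices in their range flatten the load. Since the minimizer is unique, replanning during the day returns the same profile.

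We measure performance by
$$\operatorname{peak}(e)=\max_te_t,\qquad \operatorname{cost}(e)=\frac1T\sum_te_t^3 .$$
Both have optimal value $1$, and $\operatorname{cost}(e)\le\operatorname{peak}(e)^2$. The *reward* is $-\operatorname{cost}(e)$, the normalized reward of the winning agent. A reward with *noise level* $\sigma$ has independent noise added, uniform on a fixed interval of length $\sigma$.

The *$m$-peak report* lists the $m$ hours of highest load and their exact loads, with ties broken by index.

A *tuner* is any randomized algorithm that knows $T$ and $\kappa$ and chooses each day's prices from earlier feedback. It has no other access to the planner. The guided ES of Khattar and Jin, with their top-two signal, is a tuner that uses rewards and 2-peak reports. This holds for every population size, mutation kernel and schedule.

### 2.2 Solution functions as gradients

For $2mD\le T$, let $A\in\mathbb R^{T\times D}$ have columns supported on successive disjoint blocks of $2m$ hours. Each column equals $+1$ on the first $m$ hours of its block and $-1$ on the others. Thus $\mathbf 1+Ag$ describes $D$ battery cycles with amplitudes $g_k$, and
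$$\operatorname{peak}(\mathbf 1+Ag)=1+\|g\|_\infty,\qquad \operatorname{cost}(\mathbf 1+Ag)=1+\frac{6m}{T}\|g\|^2. \tag{1}$$

**Lemma 1.** *(a) For every planner in $\mathcal P(T,\kappa)$ there is a convex function $W$, minimized at $\theta^*$, whose gradient $\nabla W(\theta)=\mathbf 1-e(\theta)$ is $\kappa$-Lipschitz.*

*(b) Let $V:\mathbb R^D\to\mathbb R$ be convex, with $\kappa$-Lipschitz gradient and a minimizer in $[-2,2]^D$. Suppose that $V(y)-\sum_k\beta_k|y_k|$ is bounded for some $\beta_k\in(0,1]$. Then some planner in $\mathcal P(T,\kappa)$ satisfies*
$$e(\theta)=\mathbf 1+A\nabla V(y),\qquad y=-A^\top\theta/(2m).$$

A peak report therefore shows the most negative partial derivatives of a convex function.

## 3 Price adaptation under guidance

Let $\delta_t$ be the $t$-th unit vector. We compare two signals:
$$\varrho^{\rm peak}=\delta_{t_1}+\delta_{t_2}-\tfrac2T\mathbf 1,\qquad \varrho^{\rm samp}=\delta_t-\tfrac1T\mathbf 1 .$$
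In the first, $t_1$ and $t_2$ are the two peak hours. Up to scale, this is the signal used in the competition. In the second, the hour $t$ is drawn with probability $e_t/T$. Algorithm 1 applies the sampled signal in stages of shrinking radius.

> **Algorithm 1: Price search under sampled guidance**
>
> **Input:** accuracy $\epsilon\in(0,1]$.
>
> 1. Set $J=\lceil\log_2(5\kappa\sqrt T/\epsilon)\rceil$, $\lambda=\epsilon/(2J)$, $N=\lceil(28T/\lambda)^2\ln(10J)\rceil$, $d_j=\frac52\sqrt T\,2^{-j}$ and $\bar\theta_0=\frac52\mathbf 1$.
> 2. For $j=0,\dots,J-1$:
>    - Start from $\theta=\bar\theta_j$. Repeat $N$ times: deploy $\theta$ for one episode, then set
>    $$\theta\leftarrow\Pi_j\Big[\theta+\frac{d_j}{2T\sqrt N}\Big(T\varrho^{\rm samp}-\lambda\sum_{i=1}^j\frac{\theta-\bar\theta_i}{\|\theta-\bar\theta_i\|}\Big)\Big].$$
>    Here $\Pi_j$ projects onto the ball of radius $d_j$ about $\bar\theta_j$, and $0/0=0$.
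>    - Let $\bar\theta_{j+1}$ be the average of the $N$ deployed price vectors.
> 3. Deploy $\bar\theta_J$.

## 4 Theoretical analysis

We first measure what peak-hour guidance gains over reward-only search. All proofs are in the appendix.

**Theorem 1.** *(a) Suppose that a tuner observes only the noiseless reward and runs at most $\frac15\kappa^{\lfloor T/2\rfloor/2}$ episodes. On some planner in $\mathcal P(T,\kappa)$, with probability at least $4/5$, every episode has peak and cost at least $3/2$.*

*(b) On every planner in $\mathcal P(T,\kappa)$, the iteration $\theta\leftarrow\theta+\frac{\epsilon}{4\kappa}\varrho^{\rm peak}$, started at $\frac52\mathbf 1$, reaches peak at most $1+\epsilon$ within $40\kappa T/\epsilon^2+1$ episodes.*

By Lemma 1, tuning is a convex problem. One might therefore hope to replace $\kappa$ in part (b) by a power of $\ln\kappa$, using bisection or cutting planes. Our main result excludes this.

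**Theorem 2.** *Let $m,n,r,L,Q$ be positive integers with $T\ge2mnL$ and $Q<(nr)^L$. Consider a tuner that runs $Q$ episodes and observes either*

*(a) the $m$-peak report, or*

*(b) the $m$-peak report and the reward with noise level $\sigma\in(0,1]$.*

*Put $B=1$ in case (a) and $B=Q/\sigma$ in case (b), and suppose that*
$$\kappa\ \ge\ \kappa_0:=\big[10^9n^5L^6B^3(21n^2LB)^{2r+2}\big]^{L+1}.$$
*Then on some planner in $\mathcal P(T,\kappa)$, with probability at least $4/5$, every episode has peak greater than $3/2$. In case (b), if $L$ is even and $Q<(nr)^{L/2}$, then with probability at least $4/5$ every episode has both this peak and cost at least $1+3mnL/(4T)$.*

The proof arranges battery cycles in $L$ levels of $n$ cycles each. A cycle runs at nearly full amplitude unless its price is very close to a hidden target. Higher levels have slightly larger amplitudes, so a level can appear in the report only when every level above it is on target.

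The targets of each level are random functions of the prices below it. Any price change large enough to teach the tuner something new about one level presents it with new targets at the next. The costs of the levels then multiply. The work lies in making this structure convex and in controlling what the exact loads reveal.

**Corollary 1.** *For each tuner below, there is a planner in $\mathcal P(T,\kappa)$ on which, with probability at least $4/5$, all of the stated episodes have peak greater than $3/2$.*

1. *If $\kappa$ is sufficiently large, $T\ge\ln^2\kappa$, and the tuner sees only 2-peak reports: the first $\lfloor\kappa^{1/24}\rfloor$ episodes.*
2. *If $K=\min\{T,\sqrt{\ln\kappa}\}$ is sufficiently large and the tuner sees 2-peak reports and rewards with noise level $\sigma\in[2^{-K},1]$: the first $2^{\Omega(K)}$ episodes. These also have cost at least $5/4$.*
3. *If $m$, $T\ge2m$ and $\sigma\in(0,1]$ are fixed, $\kappa\to\infty$, and the tuner sees $m$-peak reports and noisy rewards: the first $\Omega\big((\ln\kappa/\ln\ln\kappa)^{\lfloor T/(2m)\rfloor}\big)$ episodes.*

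The construction also applies outside energy systems. The *Gauss–Southwell oracle* returns the index and exact value of the partial derivative of largest magnitude, with ties broken by index.

**Corollary 2.** *Let $\epsilon$ be sufficiently small and $d\ge\ln^2(1/\epsilon)$. Consider convex functions on $\mathbb R^d$ with 1-Lipschitz gradient and a minimizer in the unit ball. A randomized algorithm that uses only the Gauss–Southwell oracle needs $\Omega(\epsilon^{-1/48})$ queries, in the worst case, to find an $\epsilon$-minimizer with probability $1/2$.*

The obstacle is not the small size of a peak report, since a single sampled hour is enough.

**Theorem 3.** *On every planner in $\mathcal P(T,\kappa)$, Algorithm 1 uses $O(T^2\epsilon^{-2}J^3\ln J)$ episodes, where $J=O(\ln(\kappa T/\epsilon))$. With probability at least $9/10$, it ends with $\|e(\bar\theta_J)-\mathbf 1\|\le\epsilon$.*

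## 5 Consequences for the CityLearn agent

Table 1 gives the worst-case number of episodes needed to bring the peak within 10% of its optimum.

| Feedback | Lower bound | Upper bound |
|---|---|---|
| Cubic reward | $\kappa^{\Omega(T)}$ | $(\kappa T)^{O(T)}$, by grid search |
| 2-peak report, with $T\ge\ln^2\kappa$ | $\kappa^{1/24}$ | $O(\kappa T)$ |
| 2-peak report and noisy cubic reward | $2^{\Omega(\min\{T,\sqrt{\ln\kappa}\})}$ | $O(\kappa T)$ |
| One sampled hour | not studied | $\tilde O(T^2\ln^3\kappa)$ |

*Table 1: Episode complexity on $\mathcal P(T,\kappa)$ for large $T$ and $\kappa$.*

The second row covers guided ES whenever the reward is a function of the report, such as the daily peak. In that regime the complexity is $\kappa^{\Theta(1)}$, so the plain peak-hour rule can be improved at most polynomially.

The third row covers the signal and reward of the winning agent, with bounded evaluation noise as in its analysis. When $\ln\kappa=T^2$, every search method with this feedback needs $2^{\Omega(T)}$ episodes, while sampled guidance needs polynomially many. A separation in $\kappa$ already holds for $T=24$. Corollary 1(3) then gives $(\ln\kappa)^{6-o(1)}$ episodes, against $(\ln\kappa)^{3+o(1)}$ in Theorem 3.

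*Scope.* The hard planners encode exponentially large random tables, and they differ from the competition's linear program. The bounds limit what a black-box tuner can guarantee for general convex planners. They do not restrict a method that inspects the planner's model. The two guided upper bounds use knowledge of $\kappa$ and let prices leave $[0,5]^T$, and the lower bounds allow the same.

## 6 Conclusion and future directions

In our model, peak-hour guidance gives an exponential gain over reward-only search. A second exponential gain is available by changing the signal, and no change to the search method alone can obtain it.

Three questions remain open. The exponent of $\kappa$ for peak reports is only known to lie between $1/24$ and $1$. The gap is wider when noisy cubic rewards are added. Finally, we do not know whether a comparable lower bound holds for peak reports combined with noiseless cubic rewards.

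## Appendix A. Proofs of the results

### A.1 Construction of the hard planner

**Parameters.** Let $D=nL$ and $R_0=9D^{3/2}$. In the two cases of Theorem 2, set

- (a): $S=21nD$, $R=R_0$ and $\eta=1/(10D)$;
- (b): $S=21nDQ$, $R=2QR_0$ and $\eta=\sigma/(60DQ)$.

In both cases put
$$M=20LS^{r+1},\qquad w=1/M,\qquad \Lambda=2RM,\qquad \Gamma=28n\Lambda^2/\eta .$$
Since $S\le21nDB$, $R\le18D^{3/2}B$ and $1/\eta\le60DB$, we have $\Gamma^{L+1}\le\kappa_0$.

Coordinate $k\in\{1,\dots,D\}$ has *level* $\ell(k)=\lceil k/n\rceil$ and amplitude $b_k=\frac12+\frac k{4D}$. Let $I_i$ be the set of coordinates of level $i$.

**Cubes.** For each color $\gamma\in\{0,\dots,D\}$, remove from $\mathbb R$ the open intervals $(5\gamma,5\gamma+5)+5(D+1)\mathbb Z$. What remains is a union of closed intervals of length $5D$. A *cube of color $\gamma$* is a product of $D$ of these intervals. Call a cube *near* $z\in\mathbb R^D$ if its distance from $z$ is at most $2$. Three facts follow.

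- Every point lies in a cube, because each of its $D$ coordinates excludes at most one of the $D+1$ colors.
- At most one cube of each color is near a given point, because cubes of one color are at least $5$ apart.
- Two points near the same cube are at most $5D^{3/2}+4\le R_0$ apart.

We keep only the finitely many cubes that meet $[-3\Lambda^L,3\Lambda^L]^D$.

For a cube $C$ and $u=\operatorname{dist}(z,C)$, let $h_C(z)=u^2/2$ if $u\le1$, and $h_C(z)=u-\frac12$ otherwise. This is the Moreau envelope of the distance to $C$, so both $h_C$ and $\nabla h_C$ are 1-Lipschitz.

**Targets.** Let $\psi$ be the odd function with $\psi'(t)=\min\{1,(3-|t|)_+\}$. It is the identity on $[-2,2]$, and $|\psi|<3$. For $1\le i\le L+1$, define $z_i:\mathbb R^D\to\mathbb R^D$ by
$$z_i(x)_k=\begin{cases}\Lambda^{i-\ell(k)}\psi(x_k),&\ell(k)<i,\\0,&\ell(k)\ge i.\end{cases}$$
For each pair $(k,C)$, draw an independent *secret* $a_{k,C}$ uniformly from $\{w,2w,\dots,1\}$. Put
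$$v_{k,C}(x)=a_{k,C}-h_C(z_{\ell(k)}(x)),\qquad \tau_k(x)=\max_Cv_{k,C}(x),\qquad \Delta_k(x)=\psi(x_k)-\tau_k(x).$$
Since the cubes cover the range of $z_{\ell(k)}$, the target $\tau_k(x)$ lies in $[w,1]$.

**The convex function.** For a finite vector $v$, let
$$\operatorname{smax}(v)=\max_p\big\{p\cdot v-\tfrac w2\|p\|^2\big\},$$
where $p$ ranges over probability vectors. The maximizer, called the vector of *weights*, is the gradient of $\operatorname{smax}$. It equals the projection of $v/w$ onto the simplex.

Let $\chi$ be the even $C^1$ function with $\chi(0)=0$ and $\chi''=\mathbb 1_{[-3,3]}$ almost everywhere. Define
$$q_i(x)=2\sum_{\ell(k)<i}\Lambda^{2(i-\ell(k))}\chi(x_k),$$
$$H_k(x)=2\operatorname{smax}\big(x_k,(v_{k,C}(x))_C\big)-x_k+2q_{\ell(k)}(x),$$
$$V(y)=\sum_{k=1}^Db_k\Gamma^{-\ell(k)}H_k(x),\qquad\text{where } x_k=\Gamma^{\ell(k)}y_k .$$

Write $p^k(x)$ for the weights in $H_k$, with $p^k_0$ the weight of the entry $x_k$. Let $G_k=2p_0^k-1\in[-1,1]$ and $g=\nabla V(y)$.

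By Lemma 3 (in A.7) and Lemma 1(b), every choice of secrets gives a planner in $\mathcal P(T,\kappa)$ with load $\mathbf 1+Ag$. We identify an episode's prices with the corresponding point $x$, which we call a *query*.

### A.2 Proof of Lemma 1

We use two standard facts. A closed proper convex function is $1/\kappa$-strongly convex exactly when its conjugate has $\kappa$-Lipschitz gradient (Rockafellar and Wets 1998, Prop. 12.60). A closed convex function that is finite on a box is continuous on it (Rockafellar 1970, Thm. 10.2).

(a) Take $W(\theta)=\max_{e\in E}\{\theta\cdot(\mathbf 1-e)-\Phi(e)\}$. Its gradient is $\mathbf 1-e(\theta)$, which is $\kappa$-Lipschitz by the first fact and vanishes at $\theta^*$.

(b) The conjugate $V^*$ has domain $\prod_k[-\beta_k,\beta_k]$, where it is continuous and $1/\kappa$-strongly convex. Let $E$ be the image of this box under $g\mapsto\mathbf 1+Ag$, and set $\Phi(\mathbf 1+Ag)=2mV^*(g)$. Since $A^\top A=2mI$, the function $\Phi$ is $1/\kappa$-strongly convex.

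The planner minimizes $2m[V^*(g)-y\cdot g]$, so it selects $g=\nabla V(y)$. If $y^*\in[-2,2]^D$ minimizes $V$, then $\theta^*=\frac52\mathbf 1-Ay^*$ satisfies Assumption 1(c). ∎

### A.3 Proof of Theorem 1

(a) In this proof only, take $m=1$ and $D=\lfloor T/2\rfloor$. Draw $y^*$ uniformly from $[-2,2]^D$, and let
$$\mathcal G=\{g\in[-1,1]^D:\|g\|\le\sqrt D/2\},\qquad E=\mathbf 1+A\mathcal G,\qquad \Phi(\mathbf 1+Ag)=\|g\|^2/\kappa+2y^*\cdot g .$$
With $y=-A^\top\theta/2$, the planner selects the projection $g$ of $\kappa(y-y^*)$ onto $\mathcal G$. It belongs to $\mathcal P(T,\kappa)$, with $\theta^*=\frac52\mathbf 1-Ay^*$.

If $\|g\|=\sqrt D/2$, then by (1) the peak is at least $3/2$ and the cost is exactly $1+3D/(2T)\ge3/2$.

Otherwise the ball constraint is inactive, so $g$ is the coordinatewise clipping of $\kappa(y-y^*)$ to $[-1,1]$. More than $3D/4$ coordinates then satisfy $|y_k-y^*_k|<1/\kappa$. For fixed $y$, this has probability at most $2^D(2\kappa)^{-3D/4}\le\kappa^{-D/2}$.

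Fix the tuner's randomness, and consider the prices it would choose if every cost were $1+3D/(2T)$. They do not depend on $y^*$. By a union bound, with probability at least $4/5$ all of them give $\|g\|=\sqrt D/2$, in which case they form the actual run. Averaging over $y^*$ gives a fixed planner.

(b) Suppose that the peak is $1+u$ with $u>\epsilon$. The second largest load is at least $1-u/(T-1)\ge1-u/2$. Hence
$$-\nabla W(\theta)\cdot\varrho^{\rm peak}=e_{t_1}+e_{t_2}-2\ge\epsilon/2 .$$
Since $\|\varrho^{\rm peak}\|^2\le2$, a step of size $\alpha=\epsilon/(4\kappa)$ lowers $W$ by at least $\alpha\epsilon/2-\kappa\alpha^2=\epsilon^2/(16\kappa)$. The initial gap is at most $5T/2$, because $\|\nabla W\|_\infty\le1$. So the run begins with at most $40\kappa T/\epsilon^2$ such steps. ∎

### A.4 Proof of Theorem 2

We use the random planner of A.1. For $0\le i\le L$, make the following definitions.

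- A query $x$ is *$i$-open* if $|\Delta_k(x)|<w$ for all $k$ with $\ell(k)>i$.
- Queries $x,x'$ are *$i$-close* if $\|z_{i+1}(x)-z_{i+1}(x')\|\le R$.
- An $i$-open query is *$i$-fresh* if it is not $i$-close to an earlier $i$-fresh query.
- The *partner* of an $i$-open query is the first $i$-fresh query that is $i$-close to it, possibly itself.

Given the queries, these notions depend only on secrets of levels above $i$. Let $F_i$ be the number of $i$-fresh queries. We will show that, with high probability, $F_i\ge nrF_{i-1}$ for every $i\ge1$.

Say that $x$ *touches* $(k,C)$ if $C$ is near $z_{\ell(k)}(x)$ and $|\psi(x_k)-v_{k,C}(x)|\le4w$. Given $x$, a touched pair of level $i$ and its secret are specified by the index $k$, the color of $C$, and one of at most nine values. There are at most $9n(D+1)$ such descriptions, which we call *guesses*.

The *flag* of an $i$-fresh query $x'$ is the largest $k\in I_i$ with $|\Delta_k(x')|\ge2w$, together with the sign of $\Delta_k(x')$. The flag is empty if there is no such $k$. There are $2n+1$ possible flags.

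Fix $i\ge1$. Condition on the tuner's randomness, the reward noise, and all secrets outside level $i$. A *decoder* that knows these data will replay the run from a word made of $F_i$ flags and some number $P_i$ of guesses.

**Step 1: what determines a report.** If $x$ is not $i$-open, Lemmas 2 and 4 show that its report depends only on secrets above level $i$.

Suppose that $x$ is $i$-open, with partner $x'$. Call $j\in I_i$ *exposed* if it exceeds the index flagged at $x'$. If the flag is empty, all $j\in I_i$ are exposed. Every exposed $j$ has $|\Delta_j(x')|<2w$.

The flag and the weights $p^j(x)$ of the exposed coordinates determine the report. Indeed, if $k$ is flagged, then by Lemma 5(a) the gap $\Delta_k(x)$ has the flagged sign and magnitude at least $w$. Thus $G_k(x)=\pm1$ is known. So are all $g_j$ with $j\ge k$, and Lemma 4 gives the report. If the flag is empty, all weights are known, and hence so is all of $g$.

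**Step 2: the word in case (a).** For each $i$-fresh query in turn, write its flag. Follow it with one guess for each level-$i$ pair that the query touches and that has not yet been guessed. The alphabet has size at most $2n+1+9n(D+1)\le S$.

Let $x$ be $i$-open and let $j$ be exposed. By Lemma 5(b), every pair $(j,C)$ with $v_{j,C}(x)>\tau_j(x)-w$ has been guessed. By Lemma 2, deleting the unknown entries does not change $p^j(x)$. The decoder can therefore compute each report, and from it the next query.

We claim that
$$P_i\ge nF_{i-1}. \tag{2}$$
Let $x$ be $(i-1)$-fresh. It is $i$-open, and by Lemma 5(a) its partner has an empty flag. So for each $k\in I_i$, a pair $(k,C)$ attaining $\tau_k(x)$ is guessed, and $C$ is near $z_i(x)$. Distinct $(i-1)$-fresh queries have images under $z_i$ more than $R_0$ apart, so they share no near cube. This proves (2).

**Step 3: the word in case (b).** First replace the cost in the reward by
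$$1+\frac{6m}T\sum_kb_k^2G_k(x)^2 . \tag{3}$$
By (1) and Lemma 4, this changes each reward by at most $(6mD/T)\cdot2\eta\le6\eta$. For every fixed planner, the two experiments can be coupled to agree except with probability $6\eta Q/\sigma\le1/10$. We work in the modified experiment.

The reward (3) depends on level $i$ even at queries that are not $i$-open. We therefore let the decoder *read* some secrets directly. A pair is *known* once its secret has been read or guessed.

At each query $x$, and for each $k\in I_i$ in order, consider the pairs $(k,C)$ with $C$ near $z_i(x)$.

1. If one of them is known, the decoder reads all of them.
2. Otherwise, if $x$ touches one of them, the word contains a guess for one touched pair, labeled with the episode number. The decoder reads the rest.
3. Otherwise nothing is written or read.

Then the flag is written if $x$ is $i$-fresh. The alphabet has size at most $2n+1+9n(D+1)Q\le S$, and the labels let the decoder tell rules 2 and 3 apart.

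Under rules 1 and 2, the decoder knows $p^k(x)$ by Lemma 2. Under rule 3, $|\Delta_k(x)|>4w$, because a cube attaining $\tau_k(x)$ is near. Then $G_k(x)^2=1$. So the decoder can always compute (3).

At an $i$-open query, every exposed $j$ has $|\Delta_j(x)|<3w$ by Lemma 5(a), and so falls under rule 1 or 2. Step 1 then gives the report.

Inequality (2) holds here too. Fix $k\in I_i$, and suppose that rule 1 or 2 applies to $k$ at the query $x$ of episode $s$. Then $z_i(x)$ is within $(s-1)R_0$ of $z_i(\hat x)$ for some query $\hat x$ at which a guess for $k$ was made. Under rule 2, take $\hat x=x$. Under rule 1, the query shares a near cube with an earlier query at which rule 1 or 2 applied, and the claim follows by induction.

Rule 3 never applies at an $(i-1)$-fresh query. Two such queries have images more than $R=2QR_0$ apart, so they lead back to different guesses for $k$. Summing over $k$ gives (2).

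**Step 4: short words rarely guess correctly.** Run the decoder on an arbitrary fixed word with $P$ guesses. Stop it if the word is malformed, if a guess names a pair already read or guessed, or if a guess is wrong.

Each admissible guess concerns a secret that is independent of everything the decoder has seen. So it makes $P$ correct guesses with probability at most $M^{-P}$.

If $F_i<rP_i$, then $P_i\ge1$, and the true word has length less than $(r+1)P_i$ and contains only correct guesses. There are at most $S^{(r+1)P}$ words of length less than $(r+1)P$. Hence
$$\Pr[F_i<rP_i]\le\sum_{P\ge1}\Big(\frac{S^{r+1}}M\Big)^P=\frac1{20L-1}\le\frac1{10L}.$$

**Step 5: conclusion.** By (2) and a union bound over levels, with probability at least $9/10$,
$$F_i\ge rP_i\ge nrF_{i-1}\qquad(1\le i\le L).$$
On this event, $Q\ge F_L\ge(nr)^{L-i}F_i$ for all $i$.

Since $Q<(nr)^L$, we get $F_0=0$, so no query is $0$-open. Every query therefore has some $|G_k|=1$, and its peak exceeds $3/2$ by Lemma 4.

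In case (b) with $L$ even and $Q<(nr)^{L/2}$, we get $F_i=P_i=0$ for $1\le i\le L/2$. With no guesses, rule 3 always applies at these levels. So $|g_k|>1/2$ for all $k\le D/2$ in every episode, and (1) gives cost at least $1+3mD/(4T)$.

Undoing the coupling of Step 3 loses at most $1/10$ in probability. Averaging over the secrets yields a fixed planner. ∎

### A.5 Proofs of Corollaries 1 and 2

*Corollary 1.*

1. Take $m=2$, $r=1$ and $n=L$ in case (a), with $L$ as large as $\kappa_0\le\kappa$ permits. Then $\ln\kappa=(23+o(1))L\ln L$. For large $\kappa$, this gives $L^L>\kappa^{1/24}$ and $4L^2\le\ln^2\kappa\le T$.

2. Take $n=1$, $r=4$, an even $L\le K/4$, $m=\lfloor T/(2L)\rfloor\ge2$ and $Q=2^L-1$ in case (b). The $m$-peak report determines the 2-peak report. We have $\ln\kappa_0=O(LK)$, so $\kappa_0\le\kappa$ when $L$ is a small constant fraction of $K$. Finally, $2mL\ge2T/3$, so the cost is at least $5/4$.

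3. Take $n=1$, $L=\lfloor T/(2m)\rfloor$ and $Q=r^L-1$ in case (b). Then $\ln\kappa_0=O(r\ln r)$, so $r$ can be of order $\ln\kappa/\ln\ln\kappa$. ∎

*Corollary 2.* Put $\kappa=(9\epsilon)^{-1/2}$. Take $V$ from part 1 above, and let $f=V/\kappa$, padded with unused variables. Its gradient is 1-Lipschitz. By Lemma 3, it has a minimizer of norm at most $2\sqrt D/\Gamma\le1$.

The peak report at $\theta=-Ay$ determines the Gauss–Southwell answer at $y$. An algorithm for $f$ is therefore a tuner, and we count its output as one more episode. If it uses at most $\kappa^{1/24}$ episodes, then for some choice of secrets its output has $\|\nabla V\|>1/2$ with probability at least $4/5$. At such a point,
$$f-\min f\ge\tfrac12\|\nabla f\|^2>\frac1{8\kappa^2}>\epsilon .\qquad∎$$

### A.6 Proof of Theorem 3

Let $W_j=W+\lambda\sum_{i=1}^j\|\cdot-\bar\theta_i\|$. We show by induction, with failure probability at most $1/(10J)$ per stage, that $W_j$ has a global minimizer $u_j$ within distance $d_j$ of $\bar\theta_j$. For $j=0$, take $u_0=\theta^*$.

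The sampled signal satisfies $\mathbb E[T\varrho^{\rm samp}\mid\theta]=e(\theta)-\mathbf 1=-\nabla W(\theta)$. Stage $j$ is therefore projected stochastic subgradient descent on $W_j$, with estimates $\hat g_s$ of norm at most $T+J\lambda\le2T$. Expanding $\|\theta_{s+1}-u_j\|^2$ and summing over the stage gives
$$\frac1N\sum_{s=1}^N\hat g_s\cdot(\theta_s-u_j)\le\frac{2Td_j}{\sqrt N}.$$
Replacing $\hat g_s$ by its conditional mean changes each term by a martingale difference of magnitude at most $8Td_j$. By Azuma's inequality and convexity, with probability at least $1-1/(10J)$,
$$W_j(\bar\theta_{j+1})-\min W_j\le14Td_j\sqrt{\ln(10J)/N}\le\lambda d_{j+1}.$$
On this event, every $\theta$ with $\|\theta-\bar\theta_{j+1}\|>d_{j+1}$ satisfies
$$W_{j+1}(\theta)>\min W_j+\lambda d_{j+1}\ge W_{j+1}(\bar\theta_{j+1}).$$
So $W_{j+1}$ attains its minimum in the required ball, which completes the induction.

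Optimality of $u_J$ gives $\|\nabla W(u_J)\|\le J\lambda=\epsilon/2$. Hence $\|e(\bar\theta_J)-\mathbf 1\|\le\epsilon/2+\kappa d_J\le\epsilon$. The algorithm runs $JN+1$ episodes. ∎

### A.7 Supporting lemmas

These lemmas hold for every choice of secrets in A.1.

**Lemma 2.** *Every cube with $v_{k,C}(x)>\tau_k(x)-w$ is at distance less than $3/2$ from $z_{\ell(k)}(x)$. All other cubes have weight zero in $p^k(x)$, and deleting any of them leaves the remaining weights unchanged. If $|\Delta_k(x)|\ge w$, then $G_k(x)=\operatorname{sign}\Delta_k(x)$.*

*Proof.* Since $\tau_k\ge w$, the first condition implies $h_C<1$, and so the distance is less than $3/2$.

Projection onto the simplex gives weights of the form $(v_a-\mu)_+/w$, where $\mu$ makes them sum to $1$. No weight exceeds $1$, so $\mu\ge\max_av_a-w$. Entries at least $w$ below the maximum thus have weight zero, and deleting them does not change $\mu$.

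If $\Delta_k\ge w$, then $x_k\ge\psi(x_k)\ge\tau_k+w$, so $p^k_0=1$. If $\Delta_k\le-w$, then $\psi(x_k)<1$. Hence $x_k\le\psi(x_k)\le\tau_k-w$, so $p^k_0=0$. ∎

**Lemma 3.** *The function $V$ is convex with $\Gamma^{L+1}$-Lipschitz gradient, and it has a minimizer with $\|y\|_\infty\le2/\Gamma$. Moreover, $V(y)-\sum_k\beta_k|y_k|$ is bounded for some $\beta_k\in(0,1)$.*

*Proof. Convexity.* We have $\psi'^2\le\chi''$ and $|\psi''|\le\chi''$ almost everywhere. Along a line $x+tu$, the function $h_C\circ z_i$ has a Lipschitz derivative. Its second derivative is almost everywhere at most
$$\sum_{\ell(k)<i}\Big(\Lambda^{2(i-\ell(k))}\psi'(x_k+tu_k)^2+\Lambda^{i-\ell(k)}|\psi''(x_k+tu_k)|\Big)u_k^2\ \le\ \frac{d^2}{dt^2}q_i(x+tu).$$
Thus $v_{k,C}+q_i$ is convex for $k\in I_i$, and so is $x_k+q_i$. The function $\operatorname{smax}$ is convex and nondecreasing, and $\operatorname{smax}(v)+q=\operatorname{smax}(v+q\mathbf 1)$. Therefore each $H_k$ is convex, and so is $V$.

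*Smoothness.* Let $k\in I_i$, and regard everything as a function of $y$. Since $\Lambda\le\Gamma$, each entry of the smoothed maximum is $\Gamma^i$-Lipschitz with $2\Gamma^{2i}$-Lipschitz gradient. The gradient of $q_i$ is also $2\Gamma^{2i}$-Lipschitz.

By Lemma 2, every point has a neighborhood in which only $x_k$ and at most $D+1$ fixed cubes carry weight. Projection is nonexpansive, so there the weights are $(D+2)M\Gamma^i$-Lipschitz from $\ell_2$ to $\ell_1$. Hence $\nabla_yH_k$ is Lipschitz, locally and therefore globally, with constant
$$\big(2(D+2)M+8\big)\Gamma^{2i}\le14DM\Gamma^{2i}.$$
Summing over $k$, the gradient of $V$ has Lipschitz constant at most $14D^2M\Gamma^L\le\Gamma^{L+1}$.

*Minimizer.* By Lemmas 2 and 4, $g_k>0$ when $x_k=2$, and $g_k<0$ when $x_k=-2$. The minimum over $\|x\|_\infty\le2$ is therefore interior, and so it is global.

*Growth.* The functions $H_k-|x_k|-2q_{\ell(k)}$ and $\chi(t)-3|t|$ are bounded. So the claim holds with
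$$\beta_k=b_k+12\sum_{\ell(j)>\ell(k)}b_j(\Lambda^2/\Gamma)^{\ell(j)-\ell(k)}\le b_k+\eta<1.\qquad∎$$

**Lemma 4.** *The vector $g$ is determined by $x$ and the weights. The difference $g_k-b_kG_k$ has magnitude at most $\eta$, and it depends only on $x$ and the secrets of levels above $\ell(k)$. If $|G_k|=1$, then $|g_k|>1/2$ and the $m$-peak report is determined by $(g_j)_{j\ge k}$.*

*Proof.* The gradients of the entries $v_{j,C}$ do not involve the secrets, which gives the first claim. The function $H_j$ depends only on $x_j$ and on coordinates of lower level, so
$$g_k=b_kG_k+\sum_{\ell(j)>\ell(k)}b_j\Gamma^{\ell(k)-\ell(j)}\,\frac{\partial H_j}{\partial x_k}.$$
If $\ell(j)-\ell(k)=c\ge1$, then $|\chi'|\le3$ gives $|\partial H_j/\partial x_k|\le2\Lambda^c+12\Lambda^{2c}\le14\Lambda^{2c}$. The sum therefore has magnitude at most
$$14n\sum_{c\ge1}(\Lambda^2/\Gamma)^c\le28n\Lambda^2/\Gamma=\eta .$$

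Suppose that $|G_k|=1$. Since $2\eta<1/(4D)$, we have $|g_k|\ge b_k-\eta>1/2$, and $|g_k|>b_j+\eta\ge|g_j|$ for all $j<k$. Block $k$ thus contains $m$ hours whose load exceeds that of every hour in an earlier block or outside all blocks. None of those lower hours can enter the report. ∎

**Lemma 5.** *Let $x$ and $x'$ be $i$-close, and let $k\in I_i$.*

*(a) We have $|\Delta_k(x)-\Delta_k(x')|\le w$.*

*(b) If $|\Delta_k(x')|<2w$, then $x'$ touches every pair $(k,C)$ with $v_{k,C}(x)>\tau_k(x)-w$.*

*Proof.* By the definition of $z_{i+1}$,
$$\|z_i(x)-z_i(x')\|^2+\sum_{j\in I_i}\big(\psi(x_j)-\psi(x'_j)\big)^2\le(R/\Lambda)^2=(w/2)^2 .$$
So each of $\psi(x_k)$, $v_{k,C}$ and $\tau_k$ changes by at most $w/2$ between the two points. This gives (a).

For a cube as in (b), it follows that $\tau_k(x')-2w<v_{k,C}(x')\le\tau_k(x')$. Hence $|\psi(x'_k)-v_{k,C}(x')|<4w$. Also $v_{k,C}(x')>-w$, so $h_C(z_i(x'))<3/2$, and $C$ is near $z_i(x')$. ∎
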